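# Sharp Lower Bounds on the Age of Information with On-Off Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Mankar, Pappas and Dhillon studied a bufferless queue with Poisson arrivals and exponential service, interrupted by an independent Markov On-Off process. Their preemptive discipline replaces the update in service only during Off states. We determine how far its mean age can be reduced. Causally rejecting arrivals reduces it by at most 4.94%, for all rates. If we allow any discipline and any independent stationary ergodic On-Off process with the same mean durations, the reduction is at most a factor 2.421…. Both constants are best possible. Within this class of processes, periodic switching minimizes the mean age of the best discipline and the mean peak age of the non-preemptive discipline. For the non-preemptive mean age, it is optimal in the limit of large arrival rate, but can lose a factor approaching 3/2 at finite rates.

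## I. Introduction

Remote monitoring needs fresh information, and the links that carry it are often unavailable because of fading, sleep cycles or resource sharing. Freshness is measured by the *age of information* (AoI) [1]. The authors of [2] modeled such a link as an M/M/1/1 queue whose server has independent exponential On and Off periods, and analyzed two fixed disciplines.

A designer can try to improve this system in two ways. The source can use the server state and the current age to choose which updates to accept. When the interruptions are scheduled, the same On time and the same number of switchings can also be arranged differently. This paper gives sharp limits on both kinds of improvement.

*Related works:* The uninterrupted M/M/1/1 queue was analyzed in [3]. Other models of unreliable service include Gilbert–Elliott servers [4], vacations [5] and time-varying service windows [6]. The authors of [7] showed that always preempting is age-optimal for exponential service, and our bound over all disciplines starts from this observation. Age-dependent preemption is optimized in [8], [9].

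The benefit of waiting before an update was found in [10], [11]. With general i.i.d. service times it is unbounded [11]. With uninterrupted exponential service, optimal waiting lowers the mean age from $2/\mu$ to $1.9012\ldots/\mu$. This known example supplies the constant in Theorem 1. Our contribution there is the converse for all arrival and switching rates.

That regularity helps is a classical theme in queueing [12], and Lemma 4 is analogous to the optimality of equally spaced quadrature nodes [13]. Theorem 4 shows that this principle can fail for the age.

*Contributions:* Arrivals are Poisson and service is exponential throughout.

1. Under Markov interruptions, every causal admission policy has at least 0.9506… times the mean age of the preemptive discipline of [2]. The constant is sharp (Theorem 1).
2. Over independent stationary ergodic On-Off processes with given mean durations, we find the exact minimum of the mean age over all disciplines. We also find the exact minimum of the non-preemptive mean peak age (Theorem 2).
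3. Changing both the process and the discipline in this way improves on the preemptive system of [2] by at most the sharp factor 2.421… (Theorem 3).
4. For the non-preemptive mean age, periodic switching is asymptotically optimal as the arrival rate grows, but is not optimal in general (Theorem 4).

## II. System Model

Updates arrive as a Poisson process of rate $\lambda$. The server state $S(t)$ is 1 (On) or 0 (Off). Potential service completions form a Poisson process of rate $\mu$, and those that fall in On periods are called *service points*. The two Poisson processes and $S$ are independent.

Let $\mathcal S$ be the class of stationary ergodic On-Off processes with mean On duration $U=1/\kappa_{\rm o}$ and mean Off duration $D=1/\kappa_{\rm f}$. The durations may have any laws and any dependence. The class contains the Markov process $S_{\rm M}$ of [2] and the periodic process $S_{\rm P}$, which has constant durations and a uniform phase. Put
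$$p=\frac{U}{U+D},\qquad q=1-p,\qquad m=\mu U .$$

A *discipline* is any rule that delivers updates only at service points and only after they arrive. It may use a buffer and may know the future. The two bufferless disciplines of [2] accept every arrival that finds the server empty. The *non-preemptive* discipline drops all other arrivals. The *preemptive* discipline also accepts arrivals in Off states, and these replace the update in service.

An *admission policy* acts like the preemptive discipline, except that it may reject any arrival. Its decisions may be randomized and may depend on the whole past, including that of $S$.

The system starts empty, with age $\Delta(0)=0$ and with $S$ stationary. The mean age of a discipline $\pi$ is
$$\Delta^\pi(S)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[\Delta(u)]\,du .$$
We write $\Delta^\star$ for the preemptive mean age under $S_{\rm M}$. We write $\Delta^{\rm np}(S)$ and $\bar{\mathcal A}(S)$ for the non-preemptive mean age and mean peak age under $S$.

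In the stationary two-sided model, let $\sigma_1<\sigma_2$ be the times back to the last two service points. The process $S_{\rm M}$ is reversible. Under it, the mean time to a service point is $r_1=1/(p\mu)$ from an On state and $r_0=r_1+D$ from an Off state. Hence $\mathbb E[\sigma_1]$ equals
$$r=\frac1{p\mu}+qD=\frac{1+q}{\mu}+qD\Big(1+\frac1m\Big).\tag{1}$$

We also use a standard area formula [1]. Suppose that every accepted update is delivered and that the queue regenerates at acceptances. If $T$ is the service time and $X$ is the time between acceptances, the mean age is
$$\mathbb E[T]+\mathbb E[X^2]/(2\mathbb E[X]).\tag{2}$$

## III. Age Bounds for On-Off Service

We first keep the process $S_{\rm M}$ and vary the policy. Define
$$\alpha=\frac{\kappa_{\rm f}}{\lambda+\kappa_{\rm f}},\qquad \omega=\kappa_{\rm o}(1-\alpha),\qquad \eta=\frac{\lambda}{\lambda+\omega},$$
$$\theta_1=\frac{\lambda+\alpha\omega}{(\mu+\omega)(\lambda+\mu+\omega)},\qquad \theta_0=\theta_1+\frac{1-\alpha}{\mu+\omega}.$$
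Here $\omega$ is the rate, per unit of On time, of Off periods that contain an arrival. Note that $\alpha q/p=\omega/\lambda$.

Let $y(t)$ be the age of the most recently accepted update, so that $y=\Delta$ when the server is empty. The next lemma shows that the benefit of rejecting arrivals is controlled by
$$R(t)=\eta(\theta_1-y)_+\mathbf 1\{\text{On, empty}\}+\alpha\eta(\theta_0-y)_+\mathbf 1\{\text{Off, empty}\}.$$

**Lemma 1.** *The preemptive mean age is*
$$\Delta^\star=r+\frac1\lambda+\frac1{\mu+\omega}-\frac{\mu\theta_1}{\lambda+\omega}.\tag{3}$$
*Every admission policy $\pi$ satisfies*
$$\Delta^\pi(S_{\rm M})\ge\Delta^\star-\limsup_{t\to\infty}\frac1{pt}\int_0^t\mathbb E[R(u)]\,du.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Formula (3) differs slightly from the one in [2], which treats an idle time and the following service time as uncorrelated. Their covariance is $\kappa_{\rm o}/[\kappa_{\rm f}(\lambda+\kappa_{\rm o}+\kappa_{\rm f})^2]$. When all four rates equal 1, (3) gives $71/18$. The calculation of [2], with the second moment from its appendix, gives $1/30$ less, and the covariance accounts for the difference. Our proofs do not use the formulas of [2].

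Let $\xi=0.9012\ldots$ be the positive root of $\xi^2=2e^{-\xi}$.

**Lemma 2.** *For every admission policy, the limsup in (4) is at most $(1-\xi)\Delta^\star/2$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *For all positive $\lambda,\mu,\kappa_{\rm o},\kappa_{\rm f}$ and every admission policy $\pi$,*
$$\Delta^\pi(S_{\rm M})\ge\frac{1+\xi}{2}\,\Delta^\star=0.9506\ldots\,\Delta^\star .$$
*No larger constant holds for all rates.*

*Proof.* The inequality follows from Lemmas 1 and 2.

For sharpness, take $\mu=\kappa_{\rm f}=1$ and $\kappa_{\rm o}=1/\lambda$, and let $\lambda\to\infty$. Then $\Delta^\star\to2$ by (3). Accept an arrival only if the server is empty and On and the age is at least $\xi$. Then $X=\max(T,\xi)+W$, where $W$ is the wait for an arrival in an On state. In mean square, $W\to0$ and $T$ tends to a unit exponential variable. Thus (2) tends to
$$1+\frac{\xi^2+2(\xi+1)e^{-\xi}}{2(\xi+e^{-\xi})}=1+\xi .\qquad∎$$

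**Remark 2.** Theorem 1 depends on the particular replacement rule of [2], as two examples show.

(a) *Without replacement, admission control can gain more.* Take $\kappa_{\rm f}=1$, $\kappa_{\rm o}=n$ and $\mu=2n$. Let $\lambda\to\infty$ and then $n\to\infty$. The first limit gives $\Delta^{\rm np}(S_{\rm M})\to r+r_1$ (see the proof of Theorem 4), and the second gives $r+r_1\to2$.

Now accept only at an empty On server, and at most once per On period. With probability $2/3$, service ends in the same On period, and in the limit $X$ is one Off period. Otherwise $X$ is in the limit a geometric sum of Off periods, which is exponential with mean $3/2$. The On time in $X$ vanishes in mean square, so (2) tends to $1/2+17/14=12/7$. This is a reduction of over 14%.

(b) *Discarding the update in service during Off states can halve the age.* Take $\mu=1$, accept only in On states, and empty the server whenever an Off period begins. Deliveries are regeneration points, and a delivered update has mean age $1/(1+\kappa_{\rm o})$.

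As $\kappa_{\rm f}\to\infty$, the inter-delivery time converges, with its moments, to the law with Laplace transform $\lambda/(s^2+(\lambda+1+\kappa_{\rm o})s+\lambda)$. This law has mean $a=1+(1+\kappa_{\rm o})/\lambda$ and second moment below $2a^2$. The limiting mean age is therefore below $a+1/(1+\kappa_{\rm o})$. With $\lambda=\kappa_{\rm o}^2\to\infty$, this bound tends to 1, while $\Delta^\star\to2$.

We now vary the On-Off process as well. The main step is to match each On period with a periodic cycle of its own, which removes the dependence between periods.

**Lemma 3.** *For every $S\in\mathcal S$ and $s>0$, we have $\mathbb E[e^{-s\sigma_1}]\le\Phi(s)$, where*
$$\Phi(s)=\frac{p\mu}{s+\mu}+\frac{2\mu^2}{s(s+\mu)^2(U+D)\left[\coth\frac{(s+\mu)U}2+\coth\frac{sD}2\right]}.$$
*Equality holds for $S_{\rm P}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Over all $S\in\mathcal S$ and all disciplines $\pi$,*
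$$\min_{S,\pi}\Delta^\pi(S)=\frac1\lambda+\frac{1+q}{\mu}+\frac{qD}{2}\coth\frac m2.\tag{5}$$
*For the non-preemptive discipline,*
$$\min_{S\in\mathcal S}\bar{\mathcal A}(S)=\frac{2}{\lambda\Phi(\lambda)}-\frac1\lambda.\tag{6}$$
*Both minima are attained by $S_{\rm P}$, the first with preemption in both server states.*

*Proof.* No delivered update is fresher than the last arrival before the last service point. Hence $\Delta(t)\ge\min\{t,\sigma_1+E\}$, where $\sigma_1$ is measured from $t$ and $E$ is exponential with rate $\lambda$. Always preempting gives equality. The best mean age for a given $S$ is therefore $1/\lambda+\mathbb E[\sigma_1]$. By monotone convergence and Lemma 3,
$$\mathbb E[\sigma_1]\ge\lim_{s\downarrow0}\frac{1-\Phi(s)}{s}=\frac{1+q}\mu+\frac{qD}2\coth\frac m2,$$
with equality for $S_{\rm P}$. This proves (5).

The non-preemptive server is empty exactly when no update has arrived since the last service point. This has probability $P=\mathbb E[e^{-\lambda\sigma_1}]$, so the delivery rate is $\lambda P$. The mean inter-delivery time is $1/(\lambda P)$, and Little's law gives the mean service time $(1-P)/(\lambda P)$. Their sum is $\bar{\mathcal A}(S)=2/(\lambda P)-1/\lambda$. Lemma 3 now gives (6). ∎

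**Theorem 3.** *Let*
$$c^\star=\max_{z>0}\;2\Big(1+\frac1z\Big)\tanh\frac z2=2.421\ldots$$
*For all positive rates, every $S\in\mathcal S$ and every discipline $\pi$, we have $\Delta^\pi(S)\ge\Delta^\star/c^\star$. No smaller constant holds for all rates, even if $\pi$ must be the preemptive discipline of [2].*

*Proof.* By (1) and (3),
$$\Delta^\star\le\frac1\lambda+\frac{2+q}{\mu}+qD\Big(1+\frac1m\Big).$$
Since $c^\star>2$, each term is at most $c^\star$ times the corresponding term of (5).

For sharpness, fix $m$ at the maximizer, which solves $\sinh m=m(m+1)$ and is about 3.40. Take $D=1$, $\mu=m/U$ and $\lambda=U^{-1/2}$, and let $U\to0$. Then $\Delta^\star\to1+1/m$.

Now run the preemptive discipline under $S_{\rm P}$. The destination holds an update at least as fresh as the last Off-state arrival before the last service point. Going back from that service point, this arrival is reached after an exponential amount $E$ of Off time with mean $1/\lambda$. That takes at most $E(1+U)+U$ units of real time. The mean age is thus at most
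$$\mathbb E[\sigma_1]+\frac{1+U}\lambda+U\longrightarrow\frac12\coth\frac m2 .$$
The ratio of the two mean ages tends to $c^\star$. ∎

Finally, we consider the non-preemptive mean age. Here one service point clears an old update and a second delivers a newer one. Define
$$h(z)=\frac{\cosh z-1}{\sinh z+z},\qquad \Delta_\infty=\frac{2(1+q)}\mu+\frac{qD}{2h(m)}.$$

**Lemma 4.** *For every $S\in\mathcal S$, we have $\mathbb E[\sigma_2]\ge\Delta_\infty$, with equality for $S_{\rm P}$.*

*Proof.* See Appendix D. ∎

**Theorem 4.**

*(a) Every $S\in\mathcal S$ satisfies $\Delta^{\rm np}(S)\ge\Delta_\infty-1/\lambda$. With the other rates fixed, $\Delta^{\rm np}(S_{\rm P})\to\Delta_\infty$ as $\lambda\to\infty$.*

*(b) There is a sequence of finite rates and processes $S\in\mathcal S$ along which $\Delta^{\rm np}(S_{\rm P})/\Delta^{\rm np}(S)\to3/2$.*

*Proof.* Consider the most recent completed gap between service points that contains an arrival, and let $\sigma'\ge\sigma_2$ be the time back to its start. The last delivered update is the first arrival in that gap. The stationary age is thus $\sigma'-V$, where $V$ is exponential with rate $\lambda$, conditioned to be shorter than the gap. Since $\mathbb E[V]\le1/\lambda$, Lemma 4 gives the inequality in (a).

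As arrivals are added, $\sigma'$ decreases to $\sigma_2$. It is integrable under $S_{\rm P}$ and $S_{\rm M}$, so in both cases the mean age tends to $\mathbb E[\sigma_2]$. This equals $\Delta_\infty$ for $S_{\rm P}$ and $r+r_1$ for $S_{\rm M}$.

For (b), take $D=1$, $U=\varepsilon^2$, $\mu=\varepsilon^{-3}$ and $\lambda=\varepsilon^{-1}$, and let $\varepsilon\to0$. Let $S$ have constant On durations, Off durations alternating between $\sqrt\varepsilon$ and $2-\sqrt\varepsilon$, and a uniform phase.

Under either process, with probability tending to 1, a given On period contains a service point and no arrival. With probability tending to 1, a given Off period contains an arrival within $\sqrt\varepsilon$ of its start. Each On period then delivers an update generated near the start of the preceding Off period. Hence the age converges in law to the uniform distribution on $[1,2]$ under $S_{\rm P}$, and on $[0,2]$ under $S$.

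Disjoint blocks of two cycles independently contain a service point, an arrival and another service point, in this order, with probability tending to 1. The ages therefore have uniformly geometric tails, and their means converge to $3/2$ and $1$. ∎

## IV. Summary

With Poisson arrivals, exponential service and Markov interruptions, replacing updates during Off states leaves at most 4.94% of the mean age to be removed by causal admission control. Allowing any discipline and any independent stationary ergodic interruptions with the same mean durations gains at most a factor 2.421…. Both limits are sharp, and periodic switching alone approaches the second.

Without replacement, periodic switching minimizes the mean peak age, but On periods placed in pairs can give a smaller mean age. We have not found the process that minimizes the mean age of either discipline of [2] at a general finite arrival rate.

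## Appendix

### A. Proof of Lemma 1

We use the policy-improvement argument of average-cost control, with the relative value function of the preemptive discipline. By *drift* we mean the conditional expected rate of change.

At a service point, $\Delta$ jumps to $y$. The drift of $r_S\Delta$ in an On state is therefore
$$r_1+\kappa_{\rm o}D\Delta+\mu r_1(y-\Delta)=r_1-\Delta+y/p,$$
and in an Off state it is $r_0-\Delta$.

Let $z\in\{1e,1b,0e,0b\}$ record $S$ and whether the server is empty or busy. Let $\bar\Delta$ be the right side of (3), and put $g=p(\bar\Delta-r)$. Define $H=c_zy+k_z$, where
$$c_{1e}=\frac1{\lambda+\omega},\quad c_{1b}=c_{1e}\Big(1+\frac{\lambda}{\mu+\omega}\Big),\quad c_{0e}=\alpha c_{1e},\quad c_{0b}=\alpha c_{1b},$$
$$k_{1b}=0,\quad k_{0b}=\frac{c_{0b}-g}{\kappa_{\rm f}},\quad k_{1e}=-\theta_1c_{1e},\quad k_{0e}=k_{0b}-\theta_0c_{0e}.$$
When no arrival is rejected, the drift of $H$ is affine in $y$, as follows.

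| $z$ | Coefficient of $y$ | Constant term |
|---|---|---|
| $1e$ | $\kappa_{\rm o}c_{0e}-(\lambda+\kappa_{\rm o})c_{1e}=-1$ | $c_{1e}+\lambda(k_{1b}-k_{1e})+\kappa_{\rm o}(k_{0e}-k_{1e})$ |
| $1b$ | $\mu c_{1e}+\kappa_{\rm o}c_{0b}-(\mu+\kappa_{\rm o})c_{1b}=-1$ | $c_{1b}+\mu(k_{1e}-k_{1b})+\kappa_{\rm o}(k_{0b}-k_{1b})$ |
| $0e$ | $\kappa_{\rm f}c_{1e}-(\lambda+\kappa_{\rm f})c_{0e}=0$ | $c_{0e}+\lambda(k_{0b}-k_{0e})+\kappa_{\rm f}(k_{1e}-k_{0e})$ |
| $0b$ | $\kappa_{\rm f}c_{1b}-(\lambda+\kappa_{\rm f})c_{0b}=0$ | $c_{0b}+\kappa_{\rm f}(k_{1b}-k_{0b})$ |

All four constant terms equal $g$. For $0b$ this is the definition of $k_{0b}$. For $1b$ it is equivalent to $c_{1b}(1+\omega/\lambda)-\mu\theta_1c_{1e}=g/p$, which is the definition of $g$. The differences between the busy and empty rows, divided by $c_{1e}$, are
$$\frac{\lambda}{\mu+\omega}-(\lambda+\mu+\kappa_{\rm o})\theta_1+\kappa_{\rm o}\alpha\theta_0
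\quad\text{and}\quad
\frac{\alpha\lambda}{\mu+\omega}-\kappa_{\rm f}(\theta_0-\theta_1).$$
Both vanish by the definitions of $\theta_1$ and $\theta_0$. Thus the drift of $H$ is $g-Sy$.

Rejecting arrivals adds $\eta(y-\theta_1)$ to this drift in state $1e$, $\alpha\eta(y-\theta_0)$ in state $0e$, and $\lambda c_{0b}y\ge0$ in state $0b$. Under any admission policy, the drift is therefore $g-Sy+J$ with $J\ge-R$.

Put $\Psi=r_S\Delta+H/p$. Since $y\le\Delta(t)\le t$, Dynkin's formula applies. Using $\mathbb E[r_S]=r$, we get
$$\int_0^t\mathbb E[\Delta(u)]\,du=\bar\Delta t+\frac1p\int_0^t\mathbb E[J(u)]\,du-\mathbb E[\Psi(t)-\Psi(0)].\tag{7}$$

The function $\Psi$ is bounded below and is at most a constant times $1+\Delta$. The age grows at rate at most 1, so $\Delta(t)^2\le2\int_0^t\Delta(u)\,du$. Along any sequence of times with bounded average age, the last term of (7) is thus $O(\sqrt t)$.

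For the preemptive discipline $J=0$. Then (7) shows first that the average age is bounded, and next that it tends to $\bar\Delta$. This proves (3). For any other policy with finite mean age, apply (7) along a sequence attaining the liminf to obtain (4). If the mean age is infinite, (4) is trivial.

### B. Proof of Lemma 2

Choose the time unit so that $\mu+\omega=1$. Then $\eta,\theta_1\le1$. For a unit exponential variable $Z$, define the increasing convex function
$$F(\theta)=\tfrac12\mathbb E[(\theta-Z)_+^2]=\tfrac12\theta^2-\theta+1-e^{-\theta},\qquad\theta\ge0.$$
It satisfies $F(\xi)=1-\xi$.

*Step 1: the age of a delivered update.* Condition on the history at the start of a busy period, and measure time by accumulated On time. On this clock, service points and Off periods containing an arrival are independent Poisson processes with rates $\mu$ and $\omega$.

Let $Z$ be the gap in their superposition that ends at the first service point. It is exponential with rate 1. The delivered update was accepted at the start of the busy period or in an Off period containing an arrival. Its age at delivery is therefore at least $Z$, whatever the policy.

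*Step 2: the gain per delivery.* We have
$$\eta(\theta_1-y)_+\le(1-\xi)+\eta(\xi\theta_1-y)_+ .$$
If the server is still empty at time $u$ after a delivery, then $y\ge Z+u$. Given the history up to the delivery, $S$ is Off at that time with probability at most $q$. Apart from the constant rate $1-\xi$ in On states, the expected integral of $R$ over this empty period is thus at most
$$Q=\eta F(\xi\theta_1)+\alpha\eta qF(\theta_0).$$

Let $I(t)$ and $B(t)$ be the expected On times up to $t$ with the server empty and busy, respectively. Then $I(t)+B(t)=pt$. The expected number of busy periods begun by time $t$ is at most $1+\mu B(t)$. The bound $Q$ holds conditionally at the start of each one, and the initial empty period adds only a constant. Hence
$$\int_0^t\mathbb E[R(u)]\,du\le(1-\xi)I(t)+\mu QB(t)+O(1).$$
It remains to prove
$$\Delta^\star\ge2\qquad\text{and}\qquad\Delta^\star\ge\frac{2\mu Q}{1-\xi}.\tag{8}$$

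*Step 3: proof of (8).* Put $x=\lambda/(\lambda+1)$. We have $\theta_1\le(\lambda+\omega)/(\lambda+1)$ and $1/p\ge1+\omega/\lambda$. Substituting in (3) gives
$$\Delta^\star\ge\frac1{\mu x}+1-\mu(1-x)\ge\frac1x+x\ge2.\tag{9}$$

The definitions also give
$$\eta\theta_1^2\le x,\qquad\theta_0\le1+x,\qquad\alpha\eta q\le\frac\omega\lambda=\frac{\omega(1-x)}x .$$
Since $(\xi\theta_1-Z)_+\le\theta_1(\xi-Z)_+$, we have $F(\xi\theta_1)\le\theta_1^2(1-\xi)$. Moreover, $F(1)<0.133$, $F(2)<0.865$ and $1-\xi>0.098$. Convexity then gives $2F(1+x)/(1-\xi)\le3+15x$. Therefore
$$\frac{2\mu Q}{1-\xi}\le2\mu x+\frac{\mu\omega}{x}(1-x)(3+15x).\tag{10}$$

On the other hand, the first inequality of (9) and $\mu+\omega=1$ give
$$\begin{aligned}
\frac{x(\Delta^\star-2\mu x)}{\mu\omega}
&\ge\frac{1-x^2}{\mu\omega}+\frac1{\mu^2}+\frac{x+x^2}{\mu}
\ \ge\ \frac{1-x^2}{\omega}+\frac{2+x}{\mu}\\
&\overset{(a)}{\ge}\big(\sqrt{1-x^2}+\sqrt{2+x}\big)^2
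\ \overset{(b)}{\ge}\ 5.8+x-3.8x^2 .
\end{aligned}$$
Step (a) is the Cauchy–Schwarz inequality. Step (b) uses $\sqrt{1-x^2}\ge1-x^2$ and $2\sqrt{2+x}\ge2.8$ in the cross term.

The last expression exceeds $(1-x)(3+15x)$ by $2.8-11x+11.2x^2$. This quadratic is positive because its discriminant is $121-125.44<0$. Together with (10), this proves (8).

### C. Proof of Lemma 3

Let $C(a,b)\ge0$ be the On time between instants $a$ and $b$. Given $S$, the mean of $e^{-s\sigma_1}$ at time $t$ is
$$\varphi(t)=\int_0^\infty\mu S(t-u)\,e^{-su-\mu C(t-u,t)}\,du .$$
Put $w=\mu/(s+\mu)$. Then $0<\varphi<w$. In On periods $\varphi'=(s+\mu)(w-\varphi)$, and in Off periods $\varphi'=-s\varphi$.

Let cycle $i$ consist of an On period of length $U_i$ followed by an Off period of length $D_i$. Let $a_i<b_i$ be the values of $\varphi$ at the start and end of its On period. Expectations of cycle quantities refer to the stationary ergodic sequence of cycles. We have
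$$w-b_i=(w-a_i)e^{-(s+\mu)U_i},\qquad a_{i+1}=b_ie^{-sD_i}.$$
The integral of $\varphi$ over the cycle is $wU_i-(b_i-a_i)/(s+\mu)+(b_i-a_{i+1})/s$. Hence
$$\mathbb E[e^{-s\sigma_1}]=pw+\frac{w\,\mathbb E[b_i-a_i]}{s(U+D)}.\tag{11}$$

Let $\tilde D_i=s^{-1}\log(b_i/a_i)>0$. This is the Off duration that would return $\varphi$ to $a_i$ and close the cycle. Telescoping gives
$$\frac1n\sum_{i=1}^n(D_i-\tilde D_i)=\frac{\log a_1-\log a_{n+1}}{ns},$$
which tends to 0 in probability by stationarity. The ergodic theorem for nonnegative variables then gives $\mathbb E[\tilde D_i]=D$.

Next,
$$a_i=\frac{b_i-a_i}{e^{s\tilde D_i}-1},\qquad w-b_i=\frac{b_i-a_i}{e^{(s+\mu)U_i}-1}.$$
Since $a_i+(b_i-a_i)+(w-b_i)=w$, it follows that
$$b_i-a_i=\frac{2w}{\coth\frac{(s+\mu)U_i}{2}+\coth\frac{s\tilde D_i}{2}}.$$
This is $w$ times the harmonic mean of two hyperbolic tangents. The harmonic mean is increasing and concave, and $\tanh$ is concave on $(0,\infty)$. The expression is therefore jointly concave in $(U_i,\tilde D_i)$.

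Jensen's inequality and (11) give the bound. For $S_{\rm P}$ we have $(U_i,\tilde D_i)=(U,D)$, so equality holds.

### D. Proof of Lemma 4

With $C$ as in Appendix C, put $\psi(t)=\int_{\mathbb R}e^{-\mu C(t,a)}\,da$. Changing variables to On time gives
$$\int_{\mathbb R}\mu S(t)e^{-\mu C(t,a)}dt=2,$$
$$\int_{\mathbb R}\mu S(t)e^{-\mu C(t,a)-\mu C(t,b)}dt=(1+\mu C(a,b))e^{-\mu C(a,b)}.$$
The last expression is the probability, given $S$, of at most one service point between $a$ and $b$. By Tonelli's theorem and stationarity,
$$\mathbb E[S(0)\psi(0)]=\frac2\mu,\qquad\mathbb E[\sigma_2]=\frac\mu2\,\mathbb E[S(0)\psi(0)^2].$$

Put $f=\psi-2/\mu$, and write $\int_i$ for the integral over the $i$-th On period. The two identities become
$$\mathbb E\Big[\int_i f\Big]=\frac{2D}\mu,\qquad
\mathbb E[\sigma_2]=\frac{2(1+q)}\mu+\frac{\mu\,\mathbb E[\int_i f^2]}{2(U+D)}.\tag{12}$$

Inside an On period, $\psi''=\mu^2\psi-2\mu$, so $f''=\mu^2f$. Thus $f$ is a combination of $\cosh\mu v$ and $\sinh\mu v$, where $v$ is time measured from the midpoint of the period. The odd part contributes nothing to $\int_i f$ and can only increase $\int_i f^2$. Hence
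$$\Big(\int_i f\Big)^2\le\frac{(\int_i\cosh\mu v)^2}{\int_i\cosh^2\mu v}\int_i f^2=\frac4\mu\,h(\mu U_i)\int_i f^2 .$$

The function $h$ is concave. Indeed, $h'(z)=\rho/(1+\rho)^2$, where $\rho=\sinh(z)/z\ge1$ increases with $z$. The Cauchy–Schwarz and Jensen inequalities now give
$$\Big(\frac{2D}\mu\Big)^2\le\frac4\mu\,h(m)\,\mathbb E\Big[\int_i f^2\Big].$$
Substituting in (12) proves the bound. Under $S_{\rm P}$, the function $f$ is the same on every On period and is symmetric about its midpoint, so every inequality is an equality.
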